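\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Derandomizing the Number of Centers in $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rozho\v{n} showed that $k$-means++, whose approximation ratio is
$\Theta(\log k)$ for a prescribed $k$, achieves a constant ratio with constant
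probability when $k$ is uniform in $\{K,\ldots,2K-1\}$. We ask how much of this
freedom in $k$ is needed. A deterministic rule that compares the algorithm's
own costs at $O(\log K)$ fixed budgets already gives a constant expected ratio.
More generally, the best list of $m$ candidate budgets guarantees the ratio
$\Theta(1+(\log K)/m)$. If $k$ must be drawn without looking at the data, from
$h$ random bits, the best ratio is $\Theta(1+(\log K)/h)$. We also characterize
the budget distributions that give a constant ratio with probability close to
one.
\end{abstract}

\section{Introduction}\label{sec:intro}

In $k$-means clustering, the cost of serving a finite dataset
$X\subseteq\R^d$ by a set $C$ of centers is
\[
  \phi(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_2^2 .
\]
The $k$-means++ algorithm \cite{AV07} produces a sequence of centers
$c_1,c_2,\ldots$. The first is a uniformly random data point, and each later one
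is a data point drawn with probability proportional to its current cost. Let
$\ALG^t$ be the cost of the first $t$ centers, let $\OPT^t$ be the least cost of
any $t$ centers, and write
\[
  \rho_t=\E\left[\frac{\ALG^t}{\OPT^t}\right]
\]
for the expected ratio at the \emph{budget} $t$.

For a prescribed budget, $\rho_t$ can be of order $\log t$ \cite{AV07}.
Rozho\v{n} \cite{Roz26} proved that if the dataset is fixed first and $k$ is
then drawn uniformly from $\{K,\ldots,2K-1\}$, the ratio $\ALG^k/\OPT^k$ is
$O(1)$ with constant probability. The user of this guarantee has to accept any
of $K$ budgets and leave the choice to chance. We ask whether either concession
is necessary. \emph{How many budgets must be on offer, and how random must the
choice among them be?}

Our first answer is that the choice need not be random, because the algorithm
can read a good budget off its own costs. Throughout, $K\ge2$, $\log$ is the
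binary logarithm, and all hidden constants are universal.

\begin{theorem}\label{thm:rule}
Let $T=\{K\}\cup\{2K-2^j:0\le j\le\log K\}$. Run $k$-means++ for $2K-1$ steps
and let $k\in T$ minimize
\[
  \frac{\ALG^k}{(2K-k)^2}.
\]
Then $\E[\ALG^k/\OPT^k]\le80$ on every dataset.
\end{theorem}

This list has logarithmic size. No substantially shorter one works, even for a
user who sees the whole run and knows all the optima.

\begin{theorem}\label{thm:list}
Let $m\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item There is a set $T\subseteq\{K,\ldots,2K-1\}$ of at most $m$ budgets such
that every dataset has
\[
  \min_{t\in T}\rho_t=O\left(1+\frac{\log K}{m}\right).
\]
From the costs of one preliminary run of $2K-1$ steps, one can select $k\in T$
so that $\E\rho_k$ obeys the same bound.
\item For every set $T\subseteq\{K,\ldots,2K-1\}$ of at most $m$ budgets there
is a dataset on which, with probability at least $1-e^{-\sqrt K}$, all $t\in T$
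have $\ALG^t/\OPT^t=\Omega(1+(\log K)/m)$.
\end{enumerate}
\end{theorem}

Now suppose that $k$ has to be chosen without looking at the data or the run,
as in \cite{Roz26}. The same tradeoff appears, with random bits in place of
candidates.

\begin{theorem}\label{thm:bits}
Let $h\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item One can draw $k\in\{K,\ldots,2K-1\}$ from $h$ fair bits, without access to
the data, so that every dataset has
\[
  \E\left[\frac{\ALG^k}{\OPT^k}\right]=O\left(1+\frac{\log K}{h}\right).
\]
\item For every distribution of $k$ on $\{K,\ldots,2K-1\}$ with entropy at most
$h$ there is a dataset on which $\ALG^k/\OPT^k=\Omega(1+(\log K)/h)$ with
probability at least $1/40$.
\end{enumerate}
\end{theorem}

Thus a constant ratio takes $\Theta(\log K)$ candidates if we may choose after
seeing the data, and $K^{\Theta(1)}$ candidates if we may not. In the second
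case, a distribution on only $K^\varepsilon$ budgets gives the ratio
$O(1/\varepsilon)$. The placement of these budgets matters: for fixed
$\varepsilon<1$, every distribution on an interval or arithmetic progression
with $K^\varepsilon$ terms still loses $\Omega(\log K)$
(Section~\ref{sec:conclusion}).

The upper bounds in Theorems~\ref{thm:list} and~\ref{thm:bits} come from a
restriction on where the hard budgets of one dataset can lie. Every budget is
the right end of a window in which the ratio starts at $O(1)$ and rises at most
logarithmically.

\begin{theorem}\label{thm:window}
There is a universal constant $\beta$ such that for every dataset and every
$N\ge1$, some $w\in\{1,\ldots,N\}$ satisfies
\begin{equation}\label{eq:window}
  \rho_{N+1-v}\le\beta\log\frac{2w}{v}\qquad\text{for all }v=1,\ldots,w.
\end{equation}
\end{theorem}

In particular, somewhere before a budget with large ratio $L$ there are
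$2^{\Omega(L)}$ consecutive budgets with ratio $O(1)$. The need for such gaps is
essentially the only obstacle the adversary faces. For an integer $R\ge2$, call
a finite set $B$ of positive integers \emph{$R$-gapped} if each maximal interval
$J\subseteq B$ is immediately preceded by at least $R|J|$ positive integers
outside $B$. For a distribution $\mu$, let $\gamma_\mu(R)$ be the largest mass
of an $R$-gapped set.

\begin{theorem}\label{thm:gapped}
Let $k$ be drawn, independently of the run, from a finitely supported
distribution $\mu$ on the positive integers, and let $R\ge2$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item Every dataset has $\Prob[\rho_k>3\beta\log R]\le\gamma_\mu(R)$.
\item Some dataset has
$\Prob[\ALG^k/\OPT^k\ge\frac1{120}\ln R]\ge\gamma_\mu(R)/10$.
\end{enumerate}
\end{theorem}

Together with Markov's inequality, this gives a criterion. A family of budget
distributions guarantees, for every $\varepsilon>0$, an
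$O_\varepsilon(1)$-approximation with probability $1-\varepsilon$ on all
datasets if and only if $\gamma_\mu(R)\to0$ as $R\to\infty$, uniformly over the
family.

\subsection{Related work}

\paragraph{Fixed-budget guarantees.}
The bound $\rho_t=O(\log t)$ and its tightness are due to \cite{AV07}. The upper
bound became $5(\ln t+2)$ in \cite{MRS20} and was lowered again in \cite{KN26}.
Reddy \cite{Red26} then found the exact worst case, which is
$2+2\sum_{i<t}1/i$ for $t\ge19$. Instances on which the logarithmic loss occurs
with high probability were given in \cite{BR13,BJA16}. Each of these lower
bounds targets one budget, whereas ours have to defeat a whole list or
distribution.

\paragraph{Oversampling.}
The cost of $q+\Delta$ samples is compared with $\OPT^q$ in
\cite{ADK09,Wei16,MRS20,KN26}, and the ratio is constant for $\Delta=\Omega(q)$.
This does not bound $\rho_{q+\Delta}$, since $\OPT^q/\OPT^{q+\Delta}$ can be
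arbitrarily large. We take two tools from \cite{MRS20}: a supermartingale for
the covered clusters, and a race between one uncovered cluster and the covered
ones. Lemma~\ref{lem:spare} is a conditional form of the resulting
$O(1+q/\Delta)$ bound. Pricing a wasted center at the average cost of an
uncovered cluster is Dasgupta's idea \cite{Das13}.

\paragraph{Random and data-dependent budgets.}
Budget smoothing was introduced for submodular maximization in \cite{RZ22}. The
work closest to ours is \cite{Roz26}. From it we take the model, the estimate of
the number of wasted centers through $\ALG^i\ge\OPT^i$, and the use of an
earlier budget as a reference. Its theorem bounds the fraction of hard budgets,
and a bound of that kind cannot exclude that all members of a sparse list are
hard. Prefixes of the $k$-means++ sequence have been selected by their cost for
other purposes, such as coresets for DP-means \cite{BLK15} and small samples for
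cost estimation \cite{CCK18}. The score in Theorem~\ref{thm:rule} has the
algebraic form of generalized cross-validation \cite{CW79}, with $2K$ in place
of the sample size.

\subsection{The method in brief}

Fix an optimal clustering with $q$ clusters, and call a sample wasted if its
cluster already contains a center. The probability of a waste is the cost of
the covered clusters divided by the total cost. Among $q+e$ samples at least $e$
are wasted, so the total cost must have been small at some of these steps. This
proves Theorem~\ref{thm:rule} once we take for $q$ the budget that minimizes the
same score on the optimum curve.

Theorem~\ref{thm:window} needs more, because it concerns fixed budgets. The
usual analysis of budget $t$ pays $O(\OPT^t/(t-i))$ for a possible waste at step
$i+1$. We choose $q$ so that the optimum grows at least cubically to the left of
$q$, and show that all wastes before step $q$ cost only $O(\OPT^t)$ together.
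They are rare because the total cost is still large. They are also cheap,
because relative to the $q$-clustering the algorithm has $t-q$ samples to spare.
The difficulty is to multiply these two estimates, since conditioning on a rare
waste favors runs with a badly placed center. We handle this by cutting the
offending cluster out of the $q$-clustering and treating it as one more cluster.

For the lower bounds, we put points on orthogonal axes around a heavy origin.
Then $k$-means++ is weighted sampling without replacement, and we can set
separate traps for many intervals of budgets.

\section{Preliminaries}\label{sec:preliminaries}

Datasets are multisets. We write $C_i=\{c_1,\ldots,c_i\}$, and $\cF_i$ denotes
the history of the first $i$ samples. Intervals consist of integers, and the
length of an interval is its cardinality. For $P\subseteq X$, let $\OPT^1(P)$ be
the least cost of serving $P$ by one center. This quantity cannot increase when
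we pass to a subset. We fix optimal partitions $\cP^t$ of $X$ into $t$ nonempty
clusters, so that $\OPT^t=\sum_{P\in\cP^t}\OPT^1(P)$.

Always $\ALG^t\ge\OPT^t$. Each side vanishes exactly when $X$ has at most $t$
distinct locations; the algorithm then stops, and we define the ratio to be $1$.
Whenever a lemma involves the sample $c_{i+1}$, we assume $\OPT^i>0$. We use two
known facts. The first is the bound
\begin{equation}\label{eq:log}
  \rho_t\le5(\ln t+2)
\end{equation}
of \cite{MRS20}. The second combines \cite[Lemma~3.1]{AV07} and
\cite[Lemma~4.1]{MRS20}.

\begin{lemma}[One-cluster estimate]\label{lem:one-cluster}
For every $P\subseteq X$ and $i\ge0$, conditionally on $\cF_i$ and on
$c_{i+1}\in P$, the expectation of $\phi(P,C_{i+1})$ is at most $5\OPT^1(P)$.
\end{lemma}

The lemma holds whether or not $P$ already contains a center, and we need both
cases.

\section{Analysis}\label{sec:analysis}

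\subsection{Wasted centers and charges}\label{sec:wasted}

Let $\cQ$ be any partition of $X$ into nonempty clusters. A cluster is
\emph{covered} at step $i$ if it meets $C_i$. Let $A_i(Q)$ be the event that $Q$
is covered at step $i$ and $c_{i+1}\in Q$; in this case $c_{i+1}$ is
\emph{wasted}. If $W_i$ of the first $i$ samples are wasted, the number of
uncovered clusters is
\begin{equation}\label{eq:count}
  u_i=|\cQ|-i+W_i .
\end{equation}
Define the \emph{charges}
\[
  \psi_i(Q)=
  \begin{cases}
    \phi(Q,C_i)&\text{if $Q$ is covered at step $i$,}\\
    5\OPT^1(Q)&\text{otherwise,}
  \end{cases}
  \qquad
  \Psi_i=\sum_{Q\in\cQ}\psi_i(Q).
\]
A sample from $Q$ does not increase the charge of any other cluster, and a
wasted sample increases no charge at all. With Lemma~\ref{lem:one-cluster}, this
gives
\begin{equation}\label{eq:hit}
  \E[\psi_{i+1}(Q)\mid\cF_i,\ c_{i+1}\in Q]\le\min\{\psi_i(Q),\psi_0(Q)\}.
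\end{equation}
Hence $\psi_i(Q)$ and $\Psi_i$ are supermartingales. Moreover, for $i\ge1$,
\begin{equation}\label{eq:waste}
  \Prob[A_i(Q)\mid\cF_i]\le\frac{\psi_i(Q)}{\ALG^i}\le\frac{\psi_i(Q)}{\OPT^i}.
\end{equation}

The next lemma is all that Theorem~\ref{thm:rule} requires.

\begin{lemma}\label{lem:min}
For all integers $q,e\ge1$ and all weights $\omega_i\ge0$,
\[
  \E\Bigl[\min_{1\le i<q+e}\omega_i\ALG^i\Bigr]
  \le\frac{5\OPT^q}{e}\sum_{1\le i<q+e}\omega_i .
\]
\end{lemma}

\begin{proof}
Take $\cQ=\cP^q$. At least $e$ of the samples $c_2,\ldots,c_{q+e}$ are wasted,
so
\[
  e\min_{1\le i<q+e}\omega_i\ALG^i
  \le\sum_{1\le i<q+e}\omega_i\ALG^i\,\one_{\{c_{i+1}\text{ is wasted}\}} .
\]
By \eqref{eq:waste}, the $i$th term has expectation at most
$\omega_i\E\Psi_i\le5\omega_i\OPT^q$.
\end{proof}

For Theorem~\ref{thm:window} we also have to control products of wastes and
charges. Put
\[
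  S_i=\sum_{l=1}^{i-1}\frac1{\OPT^l}.
\]

\begin{lemma}\label{lem:pairs}
Let $P,Q\in\cQ$, possibly equal, and let $i\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\E[\one_{A_i(P)}\psi_{i+1}(Q)]\le\psi_0(P)\psi_0(Q)/\OPT^i$.
\item $\E[W_\sigma\psi_\sigma(Q)]\le\Psi_0\psi_0(Q)S_i$ for every stopping time
$\sigma\le i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $P\ne Q$. Given the cluster of the next sample, at most one of the
two charges can increase, and by \eqref{eq:hit} it does not increase in
expectation. So $\psi_i(P)\psi_i(Q)$ is a supermartingale. On $A_i(P)$ we have
$\psi_{i+1}(Q)\le\psi_i(Q)$, and \eqref{eq:waste} bounds the left side by
$\E[\psi_i(P)\psi_i(Q)]/\OPT^i\le\psi_0(P)\psi_0(Q)/\OPT^i$.

If $P=Q$, then \eqref{eq:hit} bounds the left side by $\psi_0(Q)\Prob[A_i(Q)]$,
and $\Prob[A_i(Q)]\le\psi_0(Q)/\OPT^i$ by \eqref{eq:waste}.

(ii) Write
$W_\sigma=\sum_{l=1}^{i-1}\sum_{P\in\cQ}\one_{A_l(P)}\one_{\{\sigma>l\}}$. Each
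summand is determined by $\cF_{l+1}$. On $\{\sigma>l\}$, optional stopping gives
$\E[\psi_\sigma(Q)\mid\cF_{l+1}]\le\psi_{l+1}(Q)$. Now apply (i) and sum over
$l$ and $P$.
\end{proof}

\subsection{Using spare samples}\label{sec:spare}

\begin{lemma}\label{lem:spare}
Let $1\le i\le j$ and $s=j-|\cQ|-W_i+1$. On the event $s\ge1$,
\[
  \E[\ALG^j\mid\cF_i]\le\frac{j-i+1}{s}\,\Psi_i .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_i$ and fix an uncovered cluster $Q$. For $x,y\ge0$, let
$f_0(x,y)=x$ and
\[
  f_p(x,y)=\frac{xy}{y+px}\qquad(p\ge1),
\]
with $f_p(0,0)=0$. These functions are nondecreasing in both arguments and
concave in $y$. For $p\ge1$ and $x+y>0$, the inequality
$y(y+px)\le(x+y)(y+(p-1)x)$ gives
\begin{equation}\label{eq:f}
  \frac{y}{x+y}f_{p-1}(x,y)\le f_p(x,y).
\end{equation}
For $i\le l\le j$, put $p_l=\max\{0,s-(W_l-W_i)\}$ and
\[
  Z_l=\one_{\{Q\text{ is uncovered at step }l\}}\,
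      f_{p_l}\bigl(\phi(Q,C_l),\Psi_l\bigr).
\]

We claim that $Z_l$ is a supermartingale. If $Q$ is covered or $p_l=0$, then
$Z_{l+1}\le Z_l$. Otherwise, there are two cases. Given that $c_{l+1}$ covers a
new cluster other than $Q$, the claim follows from \eqref{eq:hit} and Jensen's
inequality. Given that $c_{l+1}$ either lies in $Q$ or is wasted, it is wasted
with probability at most $\Psi_l/(\phi(Q,C_l)+\Psi_l)$. A waste lowers $p_l$ by
one and increases neither argument of $f$, while a sample from $Q$ makes
$Z_{l+1}=0$. So the claim follows from \eqref{eq:f}.

If $Q$ is still uncovered at step $j$, then $W_j-W_i\ge s$ by \eqref{eq:count},
and hence $Z_j=\phi(Q,C_j)$. Also $Z_i\le\Psi_i/s$. The clusters uncovered at
step $j$ therefore have expected total cost at most $u_i\Psi_i/s$. The covered
ones cost at most $\Psi_j$, whose expectation is at most $\Psi_i$. Finally,
$s+u_i=j-i+1$.
\end{proof}

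\subsection{Comparing with an earlier budget}\label{sec:compare}

The next lemma is our main estimate. Its dependence on $\OPT^q/\OPT^t$ is
logarithmic, so the reference optimum may be far larger than the target
optimum.

\begin{lemma}\label{lem:compare}
Let $q\ge1$, $\Delta=t-q\ge4$, and $\OPT^t>0$. Put
\[
  \zeta=\frac1{\Delta^2}\sum_{i=1}^{q-1}(t-i)\frac{\OPT^q}{\OPT^i}.
\]
Then
\[
  \rho_t=O\left(1+\zeta+\log\min\left\{\Delta,\frac{\OPT^q}{\OPT^t}\right\}\right).
\]
\end{lemma}

\begin{proof}
Let $j=q+\lceil\Delta/2\rceil$ and $r=\lfloor\Delta/4\rfloor$. We will use
\[
  r\ge\Delta/8,\qquad t-j\ge\Delta/3,\qquad j-q-r\ge\Delta/4,
\]
as well as
\begin{equation}\label{eq:S}
  \sum_{i=1}^{q-1}S_i\le\sum_{i=1}^{q-1}\frac{t-i}{\OPT^i}
  =\frac{\zeta\Delta^2}{\OPT^q}.
\end{equation}

\emph{The cost at step $j$.}
Take $\cQ=\cP^q$. Let $\sigma$ be the first step $i\le q$ with $W_i=r$, or
$\sigma=q$ if there is none. As $W_\sigma\le r$, Lemma~\ref{lem:spare} applies
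at step $\sigma$ with $s\ge\Delta/4$ and gives
\[
  \E[\ALG^j\mid\cF_\sigma]\le\frac{4(\Delta+q-\sigma)}{\Delta}\Psi_\sigma .
\]
If $\sigma\le i<q$, then $W_\sigma=r$. Hence, by Lemma~\ref{lem:pairs}(ii)
summed over the clusters,
\[
  \E[(q-\sigma)\Psi_\sigma]
  =\sum_{i=1}^{q-1}\E[\one_{\{\sigma\le i\}}\Psi_\sigma]
  \le\frac1r\sum_{i=1}^{q-1}\E[W_{\sigma\wedge i}\Psi_{\sigma\wedge i}]
  \le\frac{(5\OPT^q)^2}{r}\sum_{i=1}^{q-1}S_i .
\]
Using \eqref{eq:S} and $\E\Psi_\sigma\le5\OPT^q$, we obtain
\begin{equation}\label{eq:mid}
  \E\,\ALG^j=O\bigl((1+\zeta)\OPT^q\bigr).
\end{equation}

\emph{The price of a waste.}
From now on, take $\cQ=\cP^t$. Let $V_i$ be the average cost of an uncovered
cluster at step $i\ge1$, with $V_i=0$ if there is none. A wasted sample does not
increase $V_i$. Any other sample selects an uncovered cluster proportionally to
its cost. By the Cauchy--Schwarz inequality this cluster has expected cost at
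least $V_i$, so the remaining ones have expected average cost at most $V_i$.
Thus $V_i$ is a supermartingale. By \eqref{eq:count},
\begin{equation}\label{eq:V}
  V_i\le\frac{\ALG^i}{t-i}\qquad(i<t),
\end{equation}
and the clusters uncovered at step $t$ cost exactly $W_tV_t$. Therefore
\begin{equation}\label{eq:prices}
  \E\,\ALG^t\le5\OPT^t+\sum_{i=1}^{t-1}\pi_i,
  \qquad
  \pi_i=\sum_{P\in\cP^t}\E[\one_{A_i(P)}V_t].
\end{equation}
On $A_i(P)$ we have $\E[V_t\mid\cF_{i+1}]\le V_{i+1}\le V_i$. So
\eqref{eq:waste} and \eqref{eq:V} imply
\begin{equation}\label{eq:harmonic}
  \E[\one_{A_i(P)}V_t\mid\cF_i]\le\frac{\psi_i(P)}{t-i}.
\end{equation}

\emph{Late wastes.}
Put $\lambda=(1+\zeta)\OPT^q/\OPT^t\ge1$. We have two bounds on $\pi_i$, the
first from \eqref{eq:harmonic} and the second from \eqref{eq:V} and
\eqref{eq:mid}:
\[
  \pi_i\le\frac{5\OPT^t}{t-i},
  \qquad
  \pi_i\le\E V_t\le\E V_j=O\left(\frac{\lambda\,\OPT^t}{\Delta}\right).
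\]
Use the second when $t-i\le\Delta/\lambda$, and the first otherwise. This yields
\begin{equation}\label{eq:late}
  \sum_{i=q}^{t-1}\pi_i=O\bigl(1+\log\min\{\Delta,\lambda\}\bigr)\OPT^t .
\end{equation}

\emph{Early wastes.}
Fix $1\le i<q$ and $P\in\cP^t$. Let $\cQ'$ be the partition consisting of $P$
and the nonempty sets $Q\setminus P$ with $Q\in\cP^q$. Primes will denote
quantities defined relative to $\cQ'$. We have
\[
  |\cQ'|\le q+1,\qquad \Psi'_0\le5\OPT^q+5\OPT^t\le10\OPT^q .
\]
The event $A_i(P)$ and the charge $\psi_i(P)$ depend only on $P$, so they are
the same for $\cP^t$ and $\cQ'$.

We split according to $W'_i$. By \eqref{eq:harmonic} and
Lemma~\ref{lem:pairs}(ii) for $\cQ'$,
\begin{equation}\label{eq:many}
  \E[\one_{A_i(P)}\one_{\{W'_i\ge r\}}V_t]
  \le\frac{\E[W'_i\psi_i(P)]}{r(t-i)}
  =O\left(\frac{\psi_0(P)\OPT^q}{\Delta^2}\,S_i\right).
\end{equation}
If $W'_i<r$, then $W'_{i+1}\le r$, so Lemma~\ref{lem:spare} applies to $\cQ'$ at
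step $i+1$ with $s\ge j-q-r\ge\Delta/4$. Together with \eqref{eq:V}, it gives
\[
  \E[V_t\mid\cF_{i+1}]\le\E[V_j\mid\cF_{i+1}]
  \le\frac{\E[\ALG^j\mid\cF_{i+1}]}{t-j}
  \le\frac{12(t-i)}{\Delta^2}\Psi'_{i+1}.
\]
By Lemma~\ref{lem:pairs}(i),
$\E[\one_{A_i(P)}\Psi'_{i+1}]\le\psi_0(P)\Psi'_0/\OPT^i$. Hence
\begin{equation}\label{eq:few}
  \E[\one_{A_i(P)}\one_{\{W'_i<r\}}V_t]
  =O\left(\frac{\psi_0(P)\OPT^q}{\Delta^2}\cdot\frac{t-i}{\OPT^i}\right).
\end{equation}
Sum \eqref{eq:many} and \eqref{eq:few} over $P\in\cP^t$ and $i<q$. Since
$\sum_P\psi_0(P)=5\OPT^t$, the bound \eqref{eq:S} gives
$\sum_{i<q}\pi_i=O(\zeta\,\OPT^t)$. Substituting this and \eqref{eq:late} into
\eqref{eq:prices}, and using $\log(1+\zeta)=O(\zeta)$, proves the lemma.
\end{proof}

\subsection{Choosing the reference budget}\label{sec:reference}

One reference budget can serve a whole window. We allow it to be only
approximately optimal, so that a preliminary run can find it.

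\begin{lemma}\label{lem:reference}
Let $\OPT^N>0$ and $Y\ge1$. Suppose that $1\le q\le N-8$ and
\begin{equation}\label{eq:tangent}
  \frac{\OPT^q}{(N-q)^3}\le Y\frac{\OPT^i}{(N-i)^3}
  \qquad\text{for all }1\le i\le N-8 .
\end{equation}
Put $w=\lceil(N-q)/2\rceil$. Then $\rho_{N+1-v}=O(Y\log(2w/v))$ for
$v=1,\ldots,w$.
\end{lemma}

\begin{proof}
Let $D=N-q$ and $t=N+1-v$. Then $\Delta=t-q$ satisfies
$4\le D/2\le\Delta\le D\le2w$. By \eqref{eq:tangent},
\[
  \zeta\le\frac4{D^2}\sum_{i=1}^{q-1}(N-i)\frac{YD^3}{(N-i)^3}
  \le4YD\sum_{u>D}\frac1{u^2}\le4Y .
\]
If $v\le8$, then $\Delta\le16w/v$. If $v>8$, then \eqref{eq:tangent} with $i=t$
gives $\OPT^q/\OPT^t\le Y(D/(v-1))^3\le Y(4w/v)^3$. In either case,
Lemma~\ref{lem:compare} gives the claim.
\end{proof}

\subsection{Making many budgets hard}\label{sec:traps}

Fix an integer $R\ge2$. A \emph{trap} of width $w\ge1$ is an interval
$I\subseteq\{2,3,\ldots\}$ with $|I|\ge Rw$. Its \emph{target} consists of the
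$w$ elements that immediately precede its last $w$ elements.

\begin{lemma}\label{lem:traps}
For every finite family of disjoint traps, possibly of different widths, there
is a dataset with the following property. For each trap, of width $w$ say, with
probability at least $1-e^{-2w}$ all budgets $t$ in its target satisfy
\[
  \frac{\ALG^t}{\OPT^t}\ge\frac{\ln R}{120}.
\]
\end{lemma}

\begin{proof}
The ratio is always at least $1$, so we may assume $R\ge600$. Put
$\Lambda=(\ln R)/20$, and let $N$ exceed all elements of the traps. Split
$\{2,\ldots,N\}$ into \emph{groups}, namely the traps and the remaining
singletons, numbered from left to right. In a trap of width $w$, call the last
$2w$ indices \emph{light} and the others \emph{heavy}. For an index $i$ in group
$g$, let $\lambda_i=\Lambda\varepsilon^g$ if $i$ is heavy and
$\lambda_i=\varepsilon^g$ otherwise. The dataset consists of $M$ copies of the
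origin and pairwise orthogonal vectors $x_2,\ldots,x_N$ with
$\|x_i\|_2^2=\lambda_i$.

Suppose that $c_1$ is the origin. Then $x_i$ has cost $\lambda_i$ until it is
sampled. We may therefore give each $x_i$ an independent exponential clock of
rate $\lambda_i$ and sample the points in the order in which their clocks ring.
Call the run \emph{orderly} if $c_1$ is the origin and the groups are exhausted
one after another, from left to right. The probability of this tends to $1$ as
$M\to\infty$ and $\varepsilon\to0$. In an orderly run, the points of a trap $I$
are sampled exactly at the steps in $I$.

Fix a trap of width $w$, and rescale all $\lambda_i$ so that its light points
have rate $1$. Call a point of the trap \emph{late} if its clock rings after
time $10$. By a union bound over subsets, the probability that at least $w/2$
light points are late is at most $2^{2w}e^{-5w}\le e^{-3w}$. The number of late
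heavy points is binomial with mean at least $(R-2)w/\sqrt R\ge24w$. By the
Chernoff bound, it is below $w$ with probability at most $e^{-3w}$. Since
$2e^{-3w}<e^{-2w}$, for large $M$ and small $\varepsilon$ the run is orderly and
avoids both events with probability at least $1-e^{-2w}$.

In such a run, the last $w$ points sampled from the trap are all late, and at
least half of them are heavy. None of them has been sampled by a step $t$ in the
target, so $\ALG^t\ge\Lambda w/2$. On the other hand, the centers
$0,x_2,\ldots,x_t$ show that $0<\OPT^t\le\sum_{i>t}\lambda_i\le3w$ for small
$\varepsilon$. The ratio is thus at least $\Lambda/6$. As there are finitely
many traps, one choice of $M$ and $\varepsilon$ works for all of them.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:main-proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
If $\OPT^{2K-1}=0$, the rule selects a prefix of cost zero. Otherwise, put
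$\omega_i=(2K-i)^{-2}$ for $1\le i<2K$, and let $q$ minimize $\omega_q\OPT^q$.
Apply Lemma~\ref{lem:min} with $e=\lceil D/2\rceil$, where $D=2K-q$. Since
\[
  \sum_{1\le i<q+e}\omega_i\le\sum_{u\ge D-e+1}\frac1{u^2}
  \le\frac1{D-e+1/2}\le\frac2D,
\]
we get $\E[\min_i\omega_i\ALG^i]\le20\,\omega_q\OPT^q$.

For every $i<2K$, some $t\in T$ has $t\ge i$ and $2K-t\ge(2K-i)/2$, and hence
$\omega_t\ALG^t\le4\omega_i\ALG^i$. By the choice of $k$ and $q$,
\[
  \frac{\ALG^k}{\OPT^k}
  =\frac{\omega_k\ALG^k}{\omega_k\OPT^k}
  \le\frac{4\min_i\omega_i\ALG^i}{\omega_q\OPT^q}.
\]
The right side has expectation at most $80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
If $\OPT^N=0$ or $N\le8$, take $w=1$, using \eqref{eq:log} in the latter case.
Otherwise, apply Lemma~\ref{lem:reference} with $Y=1$ to a minimizer $q$ of
$\OPT^i/(N-i)^3$ over $1\le i\le N-8$.
\end{proof}

By applying Theorem~\ref{thm:window} to $N$, then to $N-w$, and so on, we
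partition $\{1,\ldots,N\}$ into intervals, which we call \emph{blocks}. Each
block satisfies \eqref{eq:window} with its own right end and length.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
(i) Let $T=\{2K-\lfloor K^{j/m}\rfloor:0\le j<m\}$ and $N=2K-1$. Given
$w\in\{1,\ldots,N\}$, take the largest $j<m$ with $K^{j/m}\le w$, and let
$v=\lfloor K^{j/m}\rfloor$. Then $N+1-v\in T$, $v\le w$, and
$2w/v\le8K^{1/m}$. With $w$ from Theorem~\ref{thm:window}, this proves the first
claim.

It remains to find $w$ from a preliminary run. If $N\le8$ or $\ALG^N=0$, use
$w=1$. Otherwise, let $q$ minimize $\ALG^i/(N-i)^3$ over $1\le i\le N-8$ in this
run, and use $w=\lceil(N-q)/2\rceil$. Let $q^*$ minimize $\OPT^i/(N-i)^3$ over
the same range, and put $D=N-q^*$. As $\OPT^q\le\ALG^q$, condition
\eqref{eq:tangent} holds with
\[
  Y=\frac{\ALG^q/(N-q)^3}{\OPT^{q^*}/D^3}\ge1 .
\]
Let $e=\lceil(D-7)/2\rceil\ge D/16$. All $i<q^*+e$ satisfy
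$N-i\ge D/2+4\ge8$, so their weights $\omega_i=(N-i)^{-3}$ sum to $O(D^{-2})$.
Lemma~\ref{lem:min} for $q^*$ now gives $\E Y=O(1)$. By
Lemma~\ref{lem:reference}, the resulting budget $k=N+1-v$ has
$\rho_k=O(Y\log(8K^{1/m}))$. Taking expectations proves the second claim.

(ii) Let $R=\lfloor K^{1/(2m)}/2\rfloor$. If $T$ is empty or $R<2$, the claim is
trivial. Otherwise, $m\le\log K$ and $\log R=\Omega(1+(\log K)/m)$. For
$0\le i\le m$, let $n_i$ be the least number of intervals of length
$w_i=(2R)^i\lceil\sqrt K\rceil$ that cover $T$. Since
$m\ge n_0\ge\cdots\ge n_m\ge1$, some $i<m$ has $n_i=n_{i+1}$.

Take a smallest cover by intervals of length $w=w_i$. Their left ends are at
least $Rw$ apart, since otherwise two of them would fit into one interval of
length $w_{i+1}$ and give $n_{i+1}<n_i$. Make each of them the target of a trap
of width $w$ and length $Rw$. These traps are disjoint. They lie in
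$\{2,3,\ldots\}$, because each target meets $T$ and
$Rw\le(2R)^m\sqrt K\le K$. By Lemma~\ref{lem:traps}, on a suitable dataset all
$t\in T$ have ratio $\Omega(\log R)$, except with probability at most
$me^{-2\sqrt K}\le e^{-\sqrt K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gapped}]
(i) Partition an initial segment containing the support of $\mu$ into blocks.
From each block, of length $w$ say, put the last $\lfloor w/(R+1)\rfloor$
budgets into $B$. Then $B$ is $R$-gapped. Every other budget of the block has
$v>w/(R+1)$ in \eqref{eq:window}, so its expected ratio is at most
$\beta\log(2R+2)\le3\beta\log R$.

(ii) Let $B$ be an $R$-gapped set of mass $\gamma=\gamma_\mu(R)$, and let $\nu$
be the restriction of $\mu$ to $B$. For a maximal interval $J\subseteq B$ of
length $w$, consider its translates $J_l=J+lw$. Let $l\ge0$ be the first index
with $\nu(J_{l+1})\le2\nu(J_l)$; it exists because $B$ is finite. Let $I$ consist
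of $J_0,\ldots,J_{l+1}$ and the $Rw-1$ integers preceding $J$. These preceding
integers are at least $2$ and lie outside $B$. Thus $I$ is a trap of width $w$
with target $J_l$. The masses of $J_0,\ldots,J_l$ more than double at each step,
so
\[
  \nu(I)\le2\nu(J_l)+\nu(J_{l+1})\le4\nu(J_l).
\]

The traps obtained in this way cover $B$. Choose an inclusion-minimal subfamily
that still covers $B$, and order it by left ends. By minimality, the traps in
odd positions are pairwise disjoint, and so are those in even positions. One of
these two families has $\nu$-mass at least $\gamma/2$, so its targets have mass
at least $\gamma/8$. Apply Lemma~\ref{lem:traps} to this family, and note that
$(1-e^{-2})/8>1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
(i) If $h<4$, take $k=K$ and use \eqref{eq:log}. Otherwise, let
$n=\lfloor h/4\rfloor$ and $b=\lceil K^{1/n}\rceil\ge2$. For the moment, allow
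any number of coin tosses. For each $j=0,\ldots,n-1$, toss until the first tail
and let $G_j$ be the number of heads. Let $k\in\{K,\ldots,2K-1\}$ satisfy
\[
  k\equiv-\sum_{j=0}^{n-1}G_jb^j\pmod K .
\]
For every integer $t$, put $\nu(t)=\Prob[k\equiv t\pmod K]$. Increasing $G_j$ by
one is an injection on outcomes that halves their probability, so
\begin{equation}\label{eq:shift}
  \nu(t)\le2\nu(t-b^j)\qquad(0\le j<n).
\end{equation}

Partition $\{1,\ldots,2K-1\}$ into blocks, and consider a block $I$ with right
end $N$ and length $w$. For $1\le v\le w$, let $p(v)$ count the powers $b^j$
with $v\le b^j\le w/2$. All of them have $0\le j<n$, since $w/2<K\le b^n$. Also
$w/2<vb^{p(v)+1}$, which gives
\[
  \log(2w/v)\le(p(v)+3)\log b .
\]
By \eqref{eq:shift}, and since the ranges $(b^j,2b^j]$ are disjoint,
\[
\begin{aligned}
  \sum_{v=1}^{w}p(v)\,\nu(N+1-v)
  &=\sum_{j:\,b^j\le w/2}\ \sum_{1\le v\le b^j}\nu(N+1-v)\\
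  &\le2\sum_{j:\,b^j\le w/2}\ \sum_{b^j<v\le2b^j}\nu(N+1-v)
  \le2\nu(I).
\end{aligned}
\]
Now \eqref{eq:window} yields $\sum_{t\in I}\nu(t)\rho_t\le5\beta\nu(I)\log b$.
The blocks have total $\nu$-mass at most $2$, so
\[
  \E\rho_k\le10\beta\log b=O\bigl(1+(\log K)/h\bigr).
\]

The number of tosses has mean $2n$ and variance $2n$. By Chebyshev's inequality,
it exceeds $h\ge4n$ with probability at most $1/(2n)$. If the $h$ bits run out,
output $K$. By \eqref{eq:log}, this adds $O((\log K)/h)$ to the expected ratio.

(ii) Let $\mu$ be the distribution of $k$, and let $b=\lfloor K^{1/h}\rfloor$.
The claim is trivial if $b\le2$, so assume $b\ge3$. Put
$k_j=\lfloor k/b^j\rfloor$. The conditional entropies $H(k_j\mid k_{j+1})$ for
$0\le j<h$ sum to at most $H(k)\le h$, so one of them is at most $1$. Fix this
$j$. A distribution with entropy $\eta$ has an atom of mass at least
$2^{-\eta}$. By Jensen's inequality, we can therefore guess $k_j$ from $k_{j+1}$
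with success probability at least $1/2$.

In other words, each cell $[ib^{j+1},(i+1)b^{j+1})$ of positive mass has a
subinterval of length $b^j$ such that these subintervals have total mass at
least $1/2$. Here $i\ge1$, since $k\ge K\ge b^{j+1}$. Keep only the odd $i$ or
only the even $i$, so that mass at least $1/4$ remains. Each remaining
subinterval is immediately preceded by at least $b^{j+1}-1\ge(b-1)b^j$ positive
integers that lie in none of them. Hence $\gamma_\mu(b-1)\ge1/4$. Since
$\log(b-1)=\Omega(1+(\log K)/h)$, Theorem~\ref{thm:gapped}(ii) completes the
proof.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\paragraph{Evenly spaced budgets.}
Suppose that $\mu$ is supported on an $m$-term arithmetic progression in
$\{K,\ldots,2K-1\}$, where $m\le K/4$, and let $R=\lfloor\sqrt{K/m}\rfloor$. If
the step exceeds $R$, the progression is $R$-gapped. Otherwise, the smallest
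interval containing it is $R$-gapped. So $\gamma_\mu(R)=1$, and some dataset has
expected ratio $\Omega(\log(K/m))$. Neither narrowing the range nor thinning it
to a grid can therefore replace the construction in Theorem~\ref{thm:bits}.

\paragraph{The expected ratio of a given distribution.}
The bound $\E\rho_k\le10\beta\log b$ uses nothing about the distribution except
\eqref{eq:shift}. The uniform distribution on $\{K,\ldots,2K-1\}$ satisfies this
condition with $b=2$ and all $j$, so the guarantee in expectation asked for in
\cite{Roz26} is a special case. For a general $\mu$, Theorem~\ref{thm:gapped}
places the worst-case expected ratio, up to constant factors, between
\[
  1+\max_{L\ge1}L\,\gamma_\mu(2^L)
  \qquad\text{and}\qquad
  1+\sum_{L\ge1}\gamma_\mu(2^L).
\]
We have not determined it for the distributions on which these two expressions
have different orders.

\begingroup
\small
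\begin{thebibliography}{MRS20}

\bibitem[ADK09]{ADK09}
Ankit Aggarwal, Amit Deshpande, and Ravi Kannan.
Adaptive sampling for $k$-means clustering.
In \emph{APPROX-RANDOM}, pages 15--28, 2009.

\bibitem[AV07]{AV07}
David Arthur and Sergei Vassilvitskii.
$k$-means++: The advantages of careful seeding.
In \emph{SODA}, pages 1027--1035, 2007.

\bibitem[BJA16]{BJA16}
Anup Bhattacharya, Ragesh Jaiswal, and Nir Ailon.
Tight lower bound instances for $k$-means++ in two dimensions.
\emph{Theoretical Computer Science}, 634:55--66, 2016.

\bibitem[BLK15]{BLK15}
Olivier Bachem, Mario Lucic, and Andreas Krause.
Coresets for nonparametric estimation -- the case of DP-means.
In \emph{ICML}, 2015.

\bibitem[BR13]{BR13}
Tobias Brunsch and Heiko R\"oglin.
A bad instance for $k$-means++.
\emph{Theoretical Computer Science}, 505:19--26, 2013.

\bibitem[CCK18]{CCK18}
Edith Cohen, Shiri Chechik, and Haim Kaplan.
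Clustering small samples with quality guarantees: Adaptivity with one2all pps.
In \emph{AAAI}, 2018.

\bibitem[CW79]{CW79}
Peter Craven and Grace Wahba.
Smoothing noisy data with spline functions.
\emph{Numerische Mathematik}, 31:377--403, 1979.

\bibitem[Das13]{Das13}
Sanjoy Dasgupta.
Algorithms for $k$-means clustering.
Lecture notes for CSE 291, University of California, San Diego, 2013.

\bibitem[KN26]{KN26}
Haim Kaplan and David Naori.
Tight bounds for $k$-median++ and improved bounds for $k$-means++.
arXiv:2611.18544, 2026.

\bibitem[MRS20]{MRS20}
Konstantin Makarychev, Aravind Reddy, and Liren Shan.
Improved guarantees for $k$-means++ and $k$-means++ parallel.
In \emph{NeurIPS}, 2020. arXiv:2010.14487.

\bibitem[Red26]{Red26}
Aravind Reddy.
The exact approximation ratio of $k$-means++.
arXiv:2611.14573, 2026.

\bibitem[Roz26]{Roz26}
V\'aclav Rozho\v{n}.
Randomizing the number of centers in $k$-means++.
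arXiv:2607.26202, 2026.

\bibitem[RZ22]{RZ22}
Aviad Rubinstein and Junyao Zhao.
Budget-smoothed analysis for submodular maximization.
In \emph{ITCS}, pages 113:1--113:23, 2022.

\bibitem[Wei16]{Wei16}
Dennis Wei.
A constant-factor bi-criteria approximation guarantee for $k$-means++.
In \emph{NIPS}, pages 604--612, 2016.

\end{thebibliography}
\endgroup

\end{document}
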